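# RESPLIT—The Trade-Off Between Design and Detuning in the Scenario Approach

Claude

*Autonomous unpublished manuscript*

The FAST algorithm of Carè, Garatti, and Campi spends $N_1$ scenarios on designing a decision with $d$ variables, and $N_2$ more on detuning it to violation level $\epsilon$ with confidence $1-\beta$. We ask whether the same scenarios could do both jobs, for convex problems with unique solutions and no ties. A variant of FAST that re-splits its sample has a closed-form confidence bound that improves on that of FAST. For a given mean violation of the design, this bound is optimal to within $d$ scenarios among all rules whose guarantee must hold for every convex detuning criterion. For arbitrary algorithms that need only match the worst-case cost of the $N_1$-scenario decision, the sample complexity is $N_1+N_2-\Theta(\epsilon N_1^2/d)+O(1/\epsilon)$, provided that $N_1\ge 8d$, $1\le h\le d/3$, and $\ln(1/\beta)\ge 1.1h+3$, where $h=\epsilon N_1/(1-\epsilon)$.

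*Subject classifications:* chance-constrained optimization; scenario approach; sample splitting; minimax lower bounds.

## 1. Introduction

Let $f(x,\delta)$ be a cost that is convex and continuous in a decision $x$, which ranges over a closed convex set $\mathcal X\subseteq\mathbb R^d$, $d\ge1$. The parameter $\delta$ has an unknown distribution $\mathbb P$. We are interested in pairs $(x,l)$ with a small $l$ and

$$\mathbb P\{f(x,\delta)\le l\}\ge 1-\epsilon. \tag{1}$$

Given independent scenarios $\delta^{(1)},\dots,\delta^{(N)}$, the scenario approach solves

$$\min_{x\in\mathcal X,\ l\in\mathbb R}\ l\qquad\text{subject to: } f(x,\delta^{(i)})\le l,\quad i=1,\dots,N. \tag{2}$$

In general, about $d/\epsilon$ scenarios are needed before the solution satisfies (1) (Campi and Garatti 2008).

FAST (Carè et al. 2014) avoids this product. It solves (2) with $N_1$ scenarios, typically $20d$, and then *detunes* the solution by raising $l$ until $N_2\approx(1/\epsilon)\ln(1/\beta)$ fresh scenarios are satisfied. Its authors prove that their algorithm cannot work with a smaller $N_2$. That result says nothing about other algorithms, and FAST does look wasteful: its last $N_2$ scenarios have no influence on $x$, and its first $N_1$ contribute almost nothing to the confidence. Could an algorithm that uses each scenario for both purposes do as well with about $\max(N_1,N_2)$ scenarios?

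We determine how much can be saved under two formulations of this question. Throughout, solutions are assumed to be unique and ties to have probability zero (Definition 1).

First, we introduce an algorithm, RESPLIT, with an integer parameter $k$. Its output fails (1) with probability at most

$$B^{N,d}_{\epsilon,k}=\sum_{i=0}^d\frac{\binom di}{\binom{d+k}i}\binom Ni\epsilon^i(1-\epsilon)^{N-i}. \tag{3}$$

The classical bound is the case $k=0$, and the bound for FAST is an average of (3) over $k$.

Second, we show that (3) describes the best possible trade-off between design and detuning, up to $d$ scenarios, if the guarantee has to hold for every convex detuning criterion, as that of FAST does. In particular, every design rule satisfies

$$\frac d{\bar V}+\frac1{\bar W}\le N+d+1, \tag{4}$$

where $\bar V$ and $\bar W$ are its worst-case mean violations before and after detuning. The two terms on the left can be read as the numbers of scenarios effectively spent on the two jobs.

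Third, we let the algorithm exploit $f$ in any way and judge it by cost alone. In the parameter range of Theorem 4, the largest possible saving over FAST has order $\epsilon N_1^2/d$, up to an additive $O(1/\epsilon)$.

### 1.1. The Idea Behind RESPLIT

Only the scenarios that violate the first-step solution affect the detuning. Their number is random, and FAST fails mostly when it is unusually small. RESPLIT therefore divides the same sample again, at random, until this number is adequate.

Trying several splits would normally cost confidence. Here it does not, because, with a suitable way of counting, the fraction of adequate splits is the same for almost every sample.

### 1.2. Structure of the Paper

Section 2 fixes the setting. Section 3 presents RESPLIT, its guarantees, and its optimality, and compares them with earlier work. Arbitrary algorithms are treated in §4. Section 5 gives numerical sample sizes, and §6 contains the proofs.

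## 2. Background Material on Design and Detuning

Let $\mathcal S$ and $\mathcal Z_\delta$ be closed convex subsets of $\mathbb R^{d+1}$. For a finite index set $T$, let $z_T$ solve

$$\min_{z\in\mathcal S}\ c^{\top}z\qquad\text{subject to: } z\in\mathcal Z_{\delta^{(i)}},\quad i\in T. \tag{5}$$

Program (2) is the case $z=(x,l)$, $\mathcal Z_\delta=\{(x,l): f(x,\delta)\le l\}$. The *violation* of $z$ is $V(z)=\mathbb P\{z\notin\mathcal Z_\delta\}$. A scenario $\delta$ is *active* at $z$ if $z$ is on the boundary of $\mathcal Z_\delta\cap\mathcal S$ relative to $\mathcal S$. In (2) this means $f(x,\delta)=l$.

**Definition 1 (Regular Problem).** A problem is *regular* if

(i) for every $T$ with $|T|\ge d+1$, program (5) has a unique solution with probability 1;

(ii) for every fixed $z\in\mathcal S$, the probability that $\delta$ is active at $z$ is zero.

Condition (ii) excludes ties. In (2) it holds as soon as $f$ includes an independent additive noise with a density, however small. Problems need not be fully supported. All maps below are assumed measurable, and $\Pr$ refers to the scenarios together with any internal randomization.

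**Definition 2 (Severity and Residual Violation).** A *severity* is a function $g(z,\delta)\in[0,\infty]$ that is convex in $z$ and vanishes when $z\in\mathcal Z_\delta$. The *residual violation* of $z$ is

$$W(z)=\mathbb P\Big\{\delta:\ g(z,\delta)>\max_{i\le N}g(z,\delta^{(i)})\Big\}.$$

Severities are the detuning criteria mentioned above, and they cover both versions of FAST. Raising $l$ corresponds to $g=[f(x,\delta)-l]_+$. Moving toward a point $\bar z$ that lies in every $\mathcal Z_\delta$ corresponds to $g=\inf\{t\ge0:(z+t\bar z)/(1+t)\in\mathcal Z_\delta\}$. In each case $W(z)$ is the violation of the detuned point.

Write $B^{N,d}_\epsilon=B^{N,d}_{\epsilon,0}$. Campi and Garatti (2008) prove that the solution based on $N$ scenarios has $\Pr\{V>\epsilon\}\le B^{N,d}_\epsilon$, so that its mean violation is at most $(d+1)/(N+1)$. Carè et al. (2014) prove that the output of FAST has violation above $\epsilon$ with probability at most

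$$(1-\epsilon)^{N_2}B^{N_1,d}_\epsilon. \tag{6}$$

Both bounds are attained by regular, fully supported problems of the form (2).

## 3. RESPLIT

### 3.1. The RESPLIT Algorithm

- INPUT: integers $N$, $N_1$, $k$ with $d+1\le N_1\le N$ and $0\le k\le N-N_1$.

1. Draw $N$ scenarios. Give each an independent label, uniform on $[0,1]$.
2. Choose a set $T$ of $N_1$ of the $N$ indices uniformly at random, and compute $z_T$.
3. Let $A(T)$ consist of the indices in $T$ whose scenarios are active at $z_T$. If $|A(T)|<d+1$, let $\theta$ be the $(d+1-|A(T)|)$th largest label in $T\setminus A(T)$. Otherwise let $\theta=1$.
4. Let $K$ be the number of scenarios outside $T$ that are violated by $z_T$ or have a label above $\theta$. If $K\ne k$, return to step 2.
5. (Detuning step) Set $z_R=z_T$ and detune it as in FAST, using all $N$ scenarios.

- OUTPUT: the design $z_R$ and its detuned version.

The *threshold version* of RESPLIT returns to step 2 only if $K<k$. With $k=0$, the threshold version is FAST. In a fully supported problem the labels play no role.

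### 3.2. Theoretical Results

For $0\le j\le N-N_1$, let

$$w_j=\binom{d+j}d\binom{N-d-1-j}{N_1-d-1}\Big/\binom N{N_1}. \tag{7}$$

This is the probability that the $(d+1)$th smallest element of a random $N_1$-subset of $\{1,\dots,N\}$ equals $d+1+j$.

**Theorem 1.** *Let the problem be regular.*

(a) *For almost every labeled sample, each trial gives $K=j$ with probability $w_j$.*

(b) *For RESPLIT, $V(z_R)$ is stochastically dominated by a $\mathrm{Beta}(d+1+k,\,N-d-k)$ variable. In particular, $\mathbb E\,V(z_R)\le(d+1+k)/(N+1)$.*

(c) *For RESPLIT and for its threshold version, every severity and every $\epsilon\in(0,1)$ satisfy*

$$\Pr\{W(z_R)>\epsilon\}\le B^{N,d}_{\epsilon,k}.$$

The proof is in §6.1, where we also verify that, with $N_2=N-N_1$,

$$\sum_j w_jB^{N,d}_{\epsilon,j}=(1-\epsilon)^{N_2}B^{N_1,d}_\epsilon,\qquad \sum_j jw_j=\frac{(d+1)N_2}{N_1+1}. \tag{8}$$

The weight of the $i$th term in (3) is $\prod_{a=0}^{i-1}(d-a)/(d+k-a)$. Hence (3) is a decreasing, strictly convex function of the real variable $k\ge0$. Suppose that the mean in (8) is a positive integer, and take it as $k$. Then RESPLIT has the same bound $(d+1)/(N_1+1)$ on the mean violation of its design as FAST. By Jensen's inequality, its failure bound is strictly smaller than (6) for every $\epsilon$.

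We now ask whether another way of designing could do better.

**Definition 3 (Design Rule).** A *design rule* with $N$ scenarios is any map, possibly randomized, from $\mathcal S$, $c$, and the sets $\mathcal Z_{\delta^{(1)}},\dots,\mathcal Z_{\delta^{(N)}}$ to a point $z\in\mathcal S$. Its worst-case performance is described by

$$\bar V=\sup\mathbb E\,V(z),\qquad \bar W=\sup\mathbb E\,W(z),\qquad \bar\beta(\epsilon)=\sup\Pr\{W(z)>\epsilon\}.$$

The suprema are over all severities and all regular problems in which the sets $\mathcal Z_\delta$ have a common point in $\mathcal S$.

A design rule need not split the sample, solve a program, or even pay attention to the cost.

**Theorem 2.** *Every design rule with $N$ scenarios satisfies* (4). *Moreover, for every integer $k$ with $0\le k<N$,*

$$\bar V\le\frac{d+1+k}{N+d+1}\quad\Longrightarrow\quad\bar\beta(\epsilon)\ge B^{N+d,\,d}_{\epsilon,k}\ \text{ for all }\epsilon\in(0,1). \tag{9}$$

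The proof is in §6.2. The two values in (9) are precisely the guarantees of Theorem 1 for $N+d$ scenarios. Thus no rule with $N$ scenarios can design as well as RESPLIT is guaranteed to do with $N+d$ and also have a better confidence, at any level $\epsilon$.

### 3.3. Discussion

**Selection of $k$.** The choice $k=\lfloor(d+1)N_2/(N_1+1)\rfloor$ preserves the bound of FAST on the mean violation of the design. The expected number of trials is $1/w_k$. When solving (5) is expensive, the threshold version with $k=\lfloor dN_2/N_1\rfloor$ is preferable, because it needs at most two trials on average (see §6.4).

**A Simpler Bound.** Since $\binom Ni/\binom{d+k}i\le(N/(k+1))^i$ for $i\le d$,

$$B^{N,d}_{\epsilon,k}\le(1-\epsilon)^N\Big(1+\frac{\epsilon N}{(1-\epsilon)(k+1)}\Big)^d.$$

With the above $k$ and a large $N_2$, the second factor is roughly $(1+\epsilon N_1/d)^d$. For $\epsilon N_1<d$, the corresponding factor in (6) is roughly $e^{\epsilon N_1}$.

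**Meaning of Inequality (4).** For RESPLIT, $\bar W\le(d+1+k)/((N+1)(k+1))$ by §6.1, so the left side of (4) is at least $N+1$ for every $k$. For FAST it is at least $N+2-(N_1+1)/(d+1)$.

At the other extreme, consider a rule that designs as well as the full scenario program, so that $\bar V\le(d+1)/(N+1)$. By (4), it has $1/\bar W\le d+(N+1)/(d+1)$. For $N\ge d^2$, its worst-case violation therefore remains of order $d/N$ after detuning.

**A Comparison with Earlier Work.** The count behind Theorem 1(a) is due to Clarkson (1993) and Gärtner and Welzl (2001). Padding the support set to a fixed size follows the latter paper and Calafiore (2010), and the moment argument in §6.1 is that of Campi and Garatti (2008).

Beta laws like the one in Theorem 1(b) are also known. Calafiore (2017) and Cannon (2017) obtain them by conditioning on a validation count, in schemes that draw new scenarios at each repetition. Romao et al. (2023) obtain one by discarding successive support sets. The new results here are the detuned bound (3) and the lower bounds.

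Sharpness results in scenario theory, from Campi and Garatti (2008) to Calafiore (2026), concern given rules or structured classes of rules. Carè et al. (2026) certify properties that were not considered during the design, without test data, and their bounds include a charge for the support scenarios. Inequality (4) shows that, in the worst case, a charge of this order can be avoided only by weakening the design.

Learning-theoretic lower bounds such as that of Ehrenfeucht et al. (1989) cover all algorithms, but they lose a constant factor and so cannot distinguish $N_1+N_2$ from $\max(N_1,N_2)$. Nachum et al. (2026) prove a related limitation for the mean squared error of cross-validation.

## 4. A More General Class of Algorithms

Theorem 2 takes the worst case over severities. It does not exclude an algorithm that saves many scenarios by exploiting the particular severity $[f-l]_+$. In this section we return to problem (2) and allow such algorithms.

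An *algorithm* now knows $\mathcal X$ and $f$ completely, observes $N$ scenarios, and returns a pair $(x,l)$ by any method, possibly randomized. Only $\mathbb P$ is unknown.

### 4.1. The Cost Benchmark

Some requirement on the cost is needed, since $l=+\infty$ always satisfies (1). Let $F(x)=\operatorname{ess\,sup}_\delta f(x,\delta)$ be the worst-case cost of $x$. Let $x^*_{N_1}$ be the decision given by (2) with $N_1$ scenarios.

**Definition 4.** An algorithm *matches $N_1$ scenarios* if, for every regular problem of the form (2) with $d$ variables and every real $t$,

$$\Pr\{F(x^*_{N_1})\le t\}\ge\tfrac34\quad\Longrightarrow\quad\Pr\{l\le t\}\ge\tfrac12.$$

FAST meets this requirement, because its output satisfies $l\le F(x^*_{N_1})$ almost surely. Indeed, the optimal value of (2) is almost surely at most $\inf_xF(x)$, and each fresh scenario almost surely costs at most $F(x^*_{N_1})$.

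### 4.2. Theoretical Results

Put

$$h=\frac{\epsilon N_1}{1-\epsilon},\qquad\lambda=-\ln(1-\epsilon).$$

**Theorem 3.** *Let $N\ge N_1\ge2d$ and $1\le h\le d$. For every algorithm that uses $N$ scenarios and matches $N_1$ scenarios, there is a regular problem, with $\mathcal X$ a polytope and $f$ affine in $x$, on which*

$$\Pr\{V(x,l)>\epsilon\}\ \ge\ \tfrac1{14}\,e^{-2h^2/d}\,(1-\epsilon)^{N-N_1}. \tag{10}$$

The exponent $N-N_1$ thus appears whether or not the algorithm sets any scenarios aside.

Let $N^*$ be the least $N$ for which some algorithm matches $N_1$ scenarios and has $\Pr\{V(x,l)>\epsilon\}\le\beta$ on every regular problem of the form (2) with $d$ variables.

**Theorem 4.** *Let $N_1\ge8d$, $1\le h\le d/3$, and $\ln(1/\beta)\ge1.1h+3$. Then*

$$N_1+\frac1\lambda\Big(\ln\frac1\beta-\frac{2h^2}d-3\Big)\ \le\ N^*\ \le\ N_1+\Big\lceil\frac1\lambda\Big(\ln\frac1\beta-\frac{h^2}{7d}+1\Big)\Big\rceil. \tag{11}$$

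*The threshold version of RESPLIT achieves the upper bound with at most two trials on average.*

The proofs are in §§6.3 and 6.4.

### 4.3. Discussion

In the range of Theorem 4, FAST uses $N_2=\ln(1/\beta)/\lambda+O(1/\epsilon)$ detuning scenarios. Hence

$$N^*=N_1+N_2-\Theta(\epsilon N_1^2/d)+O(1/\epsilon).$$

Apart from the last term, the fraction of the design sample that can be recovered has order $\epsilon N_1/d$. This is the ratio of $N_1$ to the classical sample size $d/\epsilon$, and it is small exactly when FAST is attractive.

We have not determined the constant in the $\Theta$ term. Also, these are worst-case statements, and particular families of problems may allow larger savings.

## 5. An Example

The first row of the table uses the parameters of the weighted distribution example of Carè et al. (2014), for which the classical approach takes 10,580 scenarios. The second row has a larger ratio $\epsilon N_1/d$. In both rows $\beta=10^{-9}$, $N_1=20d$, and the design must satisfy $\bar V\le(d+1)/(N_1+1)$. The entries are evaluations of (3), (6), and (9).

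| $d$ | $\epsilon$ | FAST | Sufficient for RESPLIT | Insufficient for every design rule |
|---|---|---|---|---|
| 50 | 0.01 | 3,062 | 3,002 ($k=102$) | 2,912 ($k=100$) |
| 10 | 0.05 | 594 | 548 ($k=19$) | 518 ($k=18$) |

RESPLIT recovers 6% of the design sample in the first case and 23% in the second. These gains are modest, and the last column shows that little more is available to any design rule.

In the first case RESPLIT needs about 43 trials on average. The threshold version with $N=3{,}010$ and $k=100$ needs at most two on average, has the required confidence, and matches 1,000 scenarios. Together with (11), this gives $2{,}358\le N^*\le3{,}010$ for arbitrary algorithms, whereas $\max(N_1,N_2)=2{,}062$.

## 6. Proofs

We write $n=d+1$ throughout.

### 6.1. Proof of Theorem 1

Define $\varphi_k(v)=(1-\epsilon/v)^k$ for $v>\epsilon$, and $\varphi_k(v)=0$ otherwise.

**Property 1.** *If $v\sim\mathrm{Beta}(d+1+k,N-d-k)$, then $\mathbb E\varphi_k(v)=B^{N,d}_{\epsilon,k}$. This includes $k=N-d$, with the convention $v\equiv1$.*

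*Proof.* For $k<N-d$,

$$\mathbb E\varphi_k(v)=\frac{N!}{(d+k)!\,(N-d-k-1)!}\int_\epsilon^1v^d(v-\epsilon)^k(1-v)^{N-d-k-1}\,dv.$$

Substitute $v^d=\sum_i\binom di\epsilon^i(v-\epsilon)^{d-i}$ and use

$$\int_\epsilon^1(v-\epsilon)^{d+k-i}(1-v)^{N-d-k-1}\,dv=(1-\epsilon)^{N-i}\,\frac{(d+k-i)!\,(N-d-k-1)!}{(N-i)!}.$$

This gives (3). For $k=N-d$, both sides equal $(1-\epsilon)^{N-d}$. □

By regularity and independence, the following facts hold almost surely, and we assume them. The labels are distinct. Every subprogram with at least $n$ scenarios has a unique solution. For every set $U$ of $n$ indices, no scenario outside $U$ is active at $z_U$.

Let $|T|\ge n$. The convex sets $\mathcal S\cap\{c^\top z<c^\top z_T\}$ and $\mathcal Z_{\delta^{(i)}}$, $i\in T$, have no common point. By Helly's theorem, some $n+1$ of them have none. The first set is among these, because $z_T$ belongs to all the others. Hence $z_T=z_U$ for some $U\subseteq T$ with $|U|=n$. It follows that $A(T)\subseteq U$, so $|A(T)|\le n$.

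Define the *frame* of $T$ to be $A(T)$ together with the $n-|A(T)|$ indices of largest label in $T\setminus A(T)$. Say that a labeled scenario *contests* an $n$-set $U$ if it is violated by $z_U$, or if its label exceeds the smallest label in $U\setminus A(U)$. The second condition is dropped when $A(U)=U$.

**Property 2.** *An $n$-set $U\subseteq T$ is the frame of $T$ if and only if no member of $T\setminus U$ contests $U$. In that case $z_U=z_T$ and $A(U)=A(T)$.*

*Proof.* Let $U$ be the frame. By convexity, removing inactive constraints leaves $z_T$ optimal. Thus $z_U=z_T$ and $A(U)=A(T)$, and no member of $T\setminus U$ meets either condition.

Conversely, suppose that $U$ is not contested within $T$. Then $z_U$ is feasible for $T$, so $z_T=z_U$. No scenario outside $U$ is active at this point, so $A(T)=A(U)$. The condition on the labels now shows that $U$ is the frame. □

**Part (a).** By Property 2, the count $K$ in step 4 is the number of the $N-n$ scenarios outside the frame of $T$ that contest this frame.

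Let $b_j$ be the number of $n$-sets contested by exactly $j$ of the other $N-n$ scenarios. Each such set is the frame of exactly $\binom{N-n-j}{m-n}$ sets of size $m$. Therefore

$$\sum_jb_j\binom{N-n-j}{m-n}=\binom Nm,\qquad m=n,\dots,N. \tag{12}$$

Taken in the order $m=N,N-1,\dots$, these equations determine $b_0,b_1,\dots$ one at a time. They are satisfied by $b_j=\binom{d+j}d$, as one sees by classifying the $m$-subsets of $\{1,\dots,N\}$ by their $n$th smallest element. So these are the values of $b_j$. The terms of (12) for $m=N_1$ give (7).

The same count shows that, given the labeled sample and $K=k$, the frame is uniform among its $b_k$ possible values.

**Part (b).** Let $U=\{1,\dots,n\}$. Given its labeled scenarios, let $v$ be the probability that a new labeled scenario contests $U$. Then $V(z_U)\le v$.

By symmetry, $U$ is the frame of $\{1,\dots,m\}$ with probability $1/\binom mn$. Property 2 therefore gives $\mathbb E(1-v)^{m-n}=1/\binom mn$ for all $m\ge n$. These moments identify the density of $v$ as $nv^{n-1}$.

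Let $v_R$ be the contest probability of the accepted frame. For every bounded $\psi$, part (a) and symmetry give

$$\mathbb E\psi(v_R)=\frac1{b_k}\binom Nn\binom{N-n}k\,\mathbb E\big[\psi(v)\,v^k(1-v)^{N-n-k}\big]. \tag{13}$$

Thus $v_R\sim\mathrm{Beta}(n+k,N-d-k)$, and $V(z_R)\le v_R$.

**Part (c).** Condition on the labeled scenarios in $U$, and let

$$\bar t=\min\{t\in[0,\infty]:\ \mathbb P\{g(z_U,\delta)>t\}\le\epsilon\}.$$

The event $W(z_U)>\epsilon$ requires every sampled severity to be below $\bar t$. In particular, it requires $\bar t>0$, and hence $v>\epsilon$.

When $\bar t>0$, the set $\{g(z_U,\delta)\ge\bar t\}$ has probability at least $\epsilon$, and all its members contest $U$. So the conditional probability that $U$ is contested exactly $k$ times and $W(z_U)>\epsilon$ is at most

$$\binom{N-n}k\varphi_k(v)\,v^k(1-v)^{N-n-k}.$$

Summing over frames as in (13) gives $\Pr\{W(z_R)>\epsilon\}\le\mathbb E\varphi_k(v_R)$, which equals (3) by Property 1. Integrating over $\epsilon$ also gives $\mathbb E\,W(z_R)\le\mathbb Ev_R/(k+1)$, as used in §3.3.

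By part (a), the threshold version is a mixture of the algorithms with parameters $j\ge k$, with weights that do not depend on the sample. Since (3) decreases in $k$, the same bound applies to it. □

**Verification of (8).** We have $\binom{d+j}d\binom di/\binom{d+j}i=\binom{d-i+j}{d-i}$. Applying (12) with $N-i$, $N_1-i$, $d-i$ in place of $N$, $m$, $d$ yields

$$\sum_jw_j\frac{\binom di}{\binom{d+j}i}=\frac{\binom{N-i}{N_1-i}}{\binom N{N_1}}=\frac{\binom{N_1}i}{\binom Ni}.$$

This proves the first identity. The second follows because the $n$th smallest element of a random $N_1$-subset of $\{1,\dots,N\}$ has mean $n(N+1)/(N_1+1)$. □

### 6.2. Proof of Theorem 2

Fix a design rule and $\eta>0$. We construct a random problem on which the rule can, in effect, choose only how many sampled constraints to violate. Averages over this random problem are lower bounds for the suprema in Definition 3. Ramsey's theorem is used to reduce the rule to one that sees only order information, a device found in Moran et al. (1985) and Alon et al. (2019).

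**The constraints.** Take $\mathcal S=[0,1]^n$ and $c=(1,\dots,1)$. For each coordinate $j$, form closed intervals

$$[0,1]=I_{j,0}\supset I_{j,1}\supset\cdots,$$

where $I_{j,t+1}$ is the second or the third quarter of $I_{j,t}$, according to independent fair coins. A constraint of *type* $j$ and *level* $t$ requires the $j$th coordinate of $z$ to lie in

$$\xi I_{j,t}+(1-\xi)I_{j,t+1},$$

where $\xi$ is uniform on $[0,1]$. This interval contains $I_{j,t+1}$, is contained in $I_{j,t}$, and has continuously distributed endpoints.

Say that $z$ *misses* level $t$ of type $j$ if $z_j\notin I_{j,t}$. It then violates every constraint of that type and level, and it misses all higher levels of that type.

**Choice of the levels.** A *pattern* $\sigma$ assigns a type to each of the $N$ scenarios and orders the scenarios within each type. There are finitely many patterns. Let $n_j$ be the number of scenarios of type $j$.

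Given $\sigma$ and a set $D$ of $2N+n$ positive integers, cut $D$ into consecutive runs of lengths $2n_1+1,\dots,2n_n+1$. In the $j$th run, use the elements in even positions as the levels of the scenarios of type $j$, in the order given by $\sigma$. Call the elements in odd positions *probes* of type $j$. Number all the probes $1,\dots,N+n$ in increasing order.

Run the rule on these scenarios. Let $\mu(D,\sigma)$ be the law of the set of numbers of the probes that its output misses. The randomness comes from the coins, the $\xi$'s, and the rule itself.

The vector $(\mu(D,\sigma))_\sigma$ lies in a compact finite-dimensional set. Divide this set into finitely many small cells, and color each $D$ by its cell. Ramsey's theorem states that, for any finite coloring of the subsets of $\mathbb N$ of a given size, some infinite set has all its subsets of that size in one color. We obtain an infinite set $H$ such that, for each $\sigma$, the laws $\mu(D,\sigma)$ with $D\subset H$ are within $\eta$ of one another in total variation. Fix one of these laws and call it $\mu_\sigma$.

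Choose an integer $m_0\ge2$ with $2^{2-m_0}\le\eta$. After thinning $H$, we may assume that its elements are at least $m_0$ and are at least $m_0$ apart.

**The distribution.** Take blocks $H_1<\dots<H_n$, each consisting of $L$ elements of $H$. Draw $p=(p_1,\dots,p_n)$ uniformly from the probability simplex.

A scenario is $\delta=(j,y,\xi,u)$. Its type $j$ has distribution $p$, and $y,\xi,u$ are independent and uniform on $[0,1]$. Its level $t$ is the $\lceil Ly\rceil$th element of $H_j$. For each outcome of $p$ and of the coins, the problem is regular and its constraints have a common point.

Let $t^-$ be the predecessor of $t$ in $H_j$, with $t^-=0$ for the first element. Use the severity

$$g(z,\delta)=e^{\Lambda u}\operatorname{dist}(z_j,I_{j,t^-}),\qquad\Lambda>0.$$

The sampled $y$'s of type $j$ cut $[0,1]$ into $n_j+1$ *gaps*. Give each gap a mass equal to $p_j$ times its length. Listing the gaps by type and then by position, we obtain a vector $\gamma$ of $N+n$ masses.

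Given the pattern $\sigma$ of the sample, $p$ is Dirichlet with parameters $n_j+1$. The lengths within each type are uniform on their simplex, independently across types and of $p$. By the aggregation property of Dirichlet laws, *$\gamma$ is uniform on the simplex with $N+n$ coordinates and is independent of $\sigma$.*

**Behavior of the rule.** To each gap, associate the unsampled elements of $H_j$ that lie between the sampled levels bounding it (before the first sampled level, or after the last, for the end gaps). With probability tending to 1 as $L\to\infty$, every gap has at least one such level. Condition on values of $p$, the types, and the $y$'s for which this holds.

Use the lowest level of each gap as its probe, and let $G$ be the set of gaps whose probes are missed. The sampled levels and the probes form a set $D\subset H$. Hence the conditional law of $G$ is within $\eta$ of $\mu_\sigma$.

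Replacing one probe by the highest level of its gap leaves the input of the rule unchanged. It changes the probability of missing that probe by at most $\eta$. Since missing is monotone in the level, the probability that some but not all levels of a given gap are missed is at most $\eta$.

Next, let $t'$ be the highest sampled level of type $j$, or 0 if there is none. The probe $t$ of the last gap of that type satisfies $t\ge t'+m_0$. The input is independent of the coins of coordinate $j$ that come after $I_{j,t'+1}$. Given the output and $I_{j,t'+1}$, the interval $I_{j,t}$ is therefore uniform among at least $2^{m_0-1}$ intervals with disjoint interiors. A point belongs to at most two of them, so this probe is missed with probability at least $1-\eta$.

Consequently, except with probability $(N+2n)\eta$, the following holds. Within each type, $G$ consists of a nonempty final run of gaps. All levels of these gaps are missed, and no level of any other gap is missed.

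On this event, write $|G|=n+\kappa$, and let $\gamma(G)$ be the total mass of $G$. A sampled scenario has positive severity exactly when the gap preceding it belongs to $G$. So exactly $\kappa$ sampled scenarios have positive severity. Moreover, $R=\mathbb P\{g(z,\delta)>0\}$ satisfies

$$V(z)\ge R\ge\gamma(G)-2/L,$$

because rounding $y$ and passing from $t$ to $t^-$ each lose at most $p_j/L$ in type $j$.

The sampled $u$'s are independent of everything used so far. Let $u_{\max}$ be their maximum over the $\kappa$ scenarios of positive severity, with $u_{\max}=0$ if $\kappa=0$. As $\Lambda\to\infty$, positive severities become ordered by $u$, and

$$W(z)\longrightarrow R\,(1-u_{\max}).$$

Conditionally on everything but the $u$'s, this limit has mean $R/(\kappa+1)$ and exceeds $\epsilon$ with probability $\varphi_\kappa(R)$.

**Conclusion.** Couple $G$ with a set $\tilde G$ of conditional law $\mu_\sigma$, so that the two differ with probability at most $\eta$. If $|\tilde G|<n$, replace $\tilde G$ by $\{1,\dots,n\}$. This replacement affects only the exceptional events.

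Since $\gamma$ is independent of $\sigma$, it is independent of $\tilde G$. Given $|\tilde G|=n+j$, the mass $\gamma(\tilde G)$ is therefore $\mathrm{Beta}(n+j,N-j)$. This is the law in Property 1 with $N+d$ in place of $N$.

Let $q_j=\Pr\{|\tilde G|=n+j\}$, which does not depend on $L$ or $\Lambda$. Put $\eta'=(N+2n+1)\eta$. Let $\Lambda\to\infty$ and then $L\to\infty$. Fatou's lemma, together with the monotonicity and left continuity of $\varphi_j$, gives

$$\bar V+\eta'\ge\sum_jq_j\frac{n+j}{N+n},\qquad \bar W+\eta'\ge\sum_jq_j\frac{n+j}{(j+1)(N+n)},\qquad \bar\beta(\epsilon)+\eta'\ge\sum_jq_jB^{N+d,d}_{\epsilon,j}.$$

Let $m=\sum_jjq_j$. The function $(n+j)/(j+1)=1+d/(j+1)$ is convex in $j$. By Jensen's inequality,

$$\frac d{\bar V+\eta'}+\frac1{\bar W+\eta'}\le(N+n)\Big(\frac d{n+m}+\frac{m+1}{n+m}\Big)=N+n.$$

Under the hypothesis of (9), the bound on $\bar V$ gives $m\le k+(N+n)\eta'$. Convexity and monotonicity of (3) then yield

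$$\bar\beta(\epsilon)+\eta'\ge B^{N+d,d}_{\epsilon,\ k+(N+n)\eta'}.$$

Letting $\eta\to0$ proves (4) and (9). □

### 6.3. Proof of Theorem 3

We construct a distribution under which no low cost level is valid. Deleting any one of many sets of probability about $\epsilon$ turns it into a distribution under which the algorithm must report a low level. There will be roughly $e^h$ such sets.

The argument resembles the theory of communication with feedback. There, the two-phase scheme of Yamamoto and Itoh (1979) attains the bound of Burnashev (1976), in which the times needed to identify a message and to confirm it add up.

**A family of sets.** Let $s=\lceil h/2\rceil$. Then $s\le d$, $h/s\in[1,2]$, and $s>\epsilon N_1/2\ge\epsilon d$. For $s$-subsets $C,C'$ of $\{1,\dots,d\}$, put

$$\omega(C,C')=\exp\big(-h\,|C'\setminus C|/s\big).$$

Let $q$ be the average of $\omega(C,C')$ over all $Q=\binom ds$ choices of $C'$. It does not depend on $C$.

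The expectation of a convex function of a hypergeometric variable is at most that for the corresponding binomial variable (Hoeffding 1963, Theorem 4). Applied to $|C\cap C'|$, this gives

$$q\le e^{-h}\Big(1+\frac sd\big(e^{h/s}-1\big)\Big)^s\le\exp\Big(-h+\frac{2h^2}d\Big). \tag{14}$$

The last step uses $e^y-1\le2y^2$ for $y\in[1,2]$.

We now use the partition argument of Lovász (1966). Since $\omega(C,C)=1$, we have $Qq\ge1$, so $r=\lceil4Qq\rceil\le5Qq$. Divide the $Q$ sets into $r$ classes, possibly empty, so as to minimize the total weight of pairs within classes. No set can be profitably moved to another class. Hence its weight to the other members of its own class is at most $Qq/r$. The largest class $\mathcal F$, of size $M$, therefore satisfies

$$M\ge\frac1{5q},\qquad\sum_{C'\in\mathcal F\setminus\{C\}}\omega(C,C')\le\frac14\quad\text{for all }C\in\mathcal F. \tag{15}$$

**The problem.** Let $\mathcal X$ be the convex hull of the indicator vectors $\mathbf 1_C$, $C\in\mathcal F$. A scenario consists of a type $j\in\{0,1,\dots,d\}$ and an independent vector $\xi$, uniform on $[0,1]^{d+1}$. With the convention $x_0=0$, define

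$$f(x,\delta)=x_j+\frac\tau{d+1}\Big(\xi_0+\sum_{i=1}^d\xi_ix_i\Big),\qquad0<\tau<\frac1{M^2}.$$

The second term lies in $[0,\tau]$.

The problem is regular for any distribution of the types. The offset $\xi_0$ gives condition (ii). For condition (i), condition on the types, the offsets, and the differences between the sampled slope vectors. The objective is then a fixed convex function plus a linear term whose coefficient vector has a density. The optimal value is concave in that vector, hence almost everywhere differentiable, and the minimizer is unique at every point of differentiability.

Fix $\epsilon'\in(\epsilon,s/d)$. Under $\mathbb P_0$, let each type $j\ge1$ have probability $\epsilon'/s$, and let type 0 have the remaining probability. Let $\mathbb P_C$ be $\mathbb P_0$ conditioned on $j\notin C$. Put $t=M\tau<1/M$.

**Under $\mathbb P_C$ the algorithm must report a low cost.** The probability that $N_1$ scenarios include no type from a given $C'\ne C$ is

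$$\Big(1-\frac{|C'\setminus C|\,\epsilon'}{s(1-\epsilon')}\Big)^{N_1}\le\omega(C,C').$$

By (15), with probability at least $3/4$, every $C'\in\mathcal F\setminus\{C\}$ contains a sampled type.

The decision $\mathbf 1_C$ shows that the optimal value of (2) is at most $\tau$. Write $x^*_{N_1}$ as a convex combination of the vectors $\mathbf 1_{C'}$. On the above event, each $C'\ne C$ must have weight at most $\tau$. Every coordinate of $x^*_{N_1}$ outside $C$ is then at most $(M-1)\tau$, so $F(x^*_{N_1})\le t$. By Definition 4, the algorithm returns $l\le t$ with probability at least $1/2$ under $\mathbb P_C$.

**Under $\mathbb P_0$ a low cost is always an error.** Every $x\in\mathcal X$ gives weight at least $1/M$ to some $\mathbf 1_C$. Its cost therefore exceeds $t$ on $s$ types. Thus $l\le t$ implies $V(x,l)\ge\epsilon'>\epsilon$.

Let $E_C$ be the event that none of the $N$ sampled types is in $C$. It has probability $(1-\epsilon')^N$, and given $E_C$ the sample has law $\mathbb P_C^N$. Since $N\ge N_1$, we also have $\Pr\{E_{C'}\mid E_C\}\le\omega(C,C')$. Bonferroni's inequality and (15) give

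$$\begin{aligned}\Pr\{l\le t\}&\ge\sum_C\Pr\{l\le t,\,E_C\}-\frac12\sum_C\sum_{C'\ne C}\Pr\{E_C\cap E_{C'}\}\\&\ge M(1-\epsilon')^N\Big(\frac12-\frac18\Big)\ \ge\ \frac{3(1-\epsilon')^N}{40\,q}.\end{aligned}$$

Now apply (14) and $e^h\ge(1-\epsilon)^{-N_1}$. Since $3/40>1/14$, inequality (10) holds for $\epsilon'$ close enough to $\epsilon$. □

### 6.4. Proof of Theorem 4

**Lower bound.** An algorithm with $N$ scenarios is also an algorithm with $N'=\max(N,N_1)$ scenarios. If it matches $N_1$ scenarios and has confidence $1-\beta$, Theorem 3 gives

$$\lambda(N'-N_1)\ge\ln(1/\beta)-2h^2/d-3.$$

The right side is positive because $2h^2/d\le2h/3$. Hence $N'=N$, and the lower bound in (11) follows.

**Upper bound.** Let $N$ be the right side of (11). The hypotheses give $\lambda(N-N_1)\ge h\ge\lambda N_1$, so $N\ge2N_1$. Run the threshold version with

$$k=\lfloor dN/N_1\rfloor-d,$$

which satisfies $d\le k\le N-N_1$.

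By the interpretation of (7), $\Pr\{K\ge k\}$ is the probability that a random $N_1$-subset of $\{1,\dots,N\}$ contains at most $d$ of the first $d+k$ integers. This count is hypergeometric with mean at most $d$. A hypergeometric variable is distributed as a sum of independent Bernoulli variables (Vatutin and Mikhailov 1982). Such a sum has a median no larger than its mean rounded up (Jogdeo and Samuels 1968). Therefore $\Pr\{K\ge k\}\ge1/2$, and at most two trials are needed on average.

By Theorem 1(a), the acceptance probability does not depend on the sample. The output thus has the law of the output of FAST conditioned on an event of probability at least $1/2$. Consequently, for every $t$,

$$\Pr\{l>t\}\le2\Pr\{F(x^*_{N_1})>t\},$$

and the algorithm matches $N_1$ scenarios.

It remains to bound (3). Let $r=d/(d+k)\le1/2$, $\rho=\epsilon/(1-\epsilon)$, and $\tilde h=rN\rho$. Since $d+k\ge(d-1)N/N_1$ and $d\ge3h\ge3$,

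$$\tilde h\le\frac{hd}{d-1}\le h+\frac12.$$

For $0\le a<d$,

$$\frac{d-a}{d+k-a}=r\,\frac{1-a/d}{1-ra/d}\le r\Big(1-\frac{(1-r)a}d\Big)\le re^{-a/(2d)}.$$

Using also $i(i-1)\ge2hi-(h+\tfrac12)^2$, we obtain

$$\frac{B^{N,d}_{\epsilon,k}}{(1-\epsilon)^N}\le\sum_{i\ge0}\frac{\tilde h^i}{i!}\,e^{-i(i-1)/(4d)}\le\exp\Big(\tilde he^{-h/(2d)}+\frac{(h+\frac12)^2}{4d}\Big).$$

Because $h/(2d)\le1/6$, we have $e^{-h/(2d)}\le1-11h/(24d)$. The exponent is therefore at most $h-5h^2/(24d)+1$. Finally,

$$h-\lambda N_1=N_1\big(\rho-\ln(1+\rho)\big)\le\frac{h^2}{2N_1}\le\frac{h^2}{16d}.$$

Since $5/24-1/16>1/7$, these estimates give

$$B^{N,d}_{\epsilon,k}\le(1-\epsilon)^{N-N_1}\exp\Big(1-\frac{h^2}{7d}\Big)\le\beta.$$

Theorem 1(c) completes the proof. □
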